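# Approximating Nearly Satisfiable MAX-k-DICUT and Other Group Equations via Følner Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Williamson introduced MAX-3-DICUT, the problem of satisfying a maximum weight of equations $x_v-x_u\equiv1 \pmod 3$, and treated it as a special case of difference equations with arbitrary constants. We ask how much the restriction on the constants helps when the modulus grows. Suppose that all but an $\epsilon$ fraction of the weight can be satisfied, and call the fraction that an algorithm violates its loss. With arbitrary constants mod $k$, the optimal loss is known to be of order $\min\{1,\sqrt{\epsilon\log k}\}$. We show that for MAX-$k$-DICUT and $\epsilon\le1/2$ it is of order $\sqrt{\epsilon\log\min\{k,1/\epsilon\}}$. Here and below, the lower bounds assume the Unique Games Conjecture, and the algorithms are randomized and run in polynomial time for a fixed problem and a fixed $\epsilon$.

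More generally, we consider equations $x_v=x_us$ over a group, with constants $s$ from a finite set of non-identity elements. For every finite or amenable group and every such set, we determine the optimal loss to within absolute constant factors, by an isoperimetric formula on the Cayley graph. Among infinite finitely generated amenable groups, the loss is of order $\sqrt{\epsilon\log(1/\epsilon)}$ exactly for the virtually nilpotent ones, and lamplighter groups give the orders $\epsilon^{1/3},\epsilon^{1/4},\dots$. A separate algorithm shows that free groups also have optimal loss of order $\sqrt{\epsilon\log(1/\epsilon)}$. Finally, for unique games with $D$ distinct permutations of an unbounded alphabet, the weight that one can guarantee to satisfy tends to exactly $1/D$ as $\epsilon\to0$.

## 1 Introduction

Semidefinite programming is particularly effective on systems of constraints that are almost satisfiable. If a graph has a cut containing all but an $\epsilon$ fraction of its edges, the algorithm of Goemans and Williamson [12] finds a cut that misses only an $O(\sqrt\epsilon)$ fraction. Zwick [26] began the study of such guarantees for other constraints, and Barto and Kozik [3] determined which problems over a finite domain admit one.

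In a later paper, Goemans and Williamson [13] used the cube roots of unity to obtain a 0.793733-approximation algorithm for equations $x_v-x_u\equiv c\pmod 3$. As an application they introduced MAX-3-DICUT, in which the vertices of a digraph are split into three cyclically ordered classes so that as many arcs as possible lead from one class to the next. This is the case in which every constant $c$ is 1, and their algorithm makes no use of that fact. The same definition with $k$ classes gives MAX-$k$-DICUT. For $k=2$ it is MAX CUT. For $k=\infty$, where the equations are read over the integers, it asks for a heaviest subgraph that can be drawn in layers with every arc going up one layer.

With arbitrary constants, these systems become harder as $k$ grows, and for $k$ much larger than $2^{1/\epsilon}$ almost nothing can be satisfied efficiently. We ask whether MAX-$k$-DICUT behaves in the same way and, more generally, how the answer depends on the set of constants allowed.

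Let $G$ be a group and $S$ a finite nonempty set of non-identity elements. In MAX-DICUT$(G,S)$ we are given equations $x_v=x_us$ with $s\in S$, having nonnegative weights of sum 1, and we must assign an element of $G$ to each variable. The *value* of an assignment is the weight it satisfies, and its *loss* is the weight it violates. An instance is *$\epsilon$-satisfiable* if some assignment has loss at most $\epsilon$. The two quantities that govern the problem are

$$\Psi(\epsilon)=\max_\alpha\ \inf_F\ \Big(\partial_\alpha F+\sqrt{\epsilon\ln|F|}\Big),\qquad \Lambda(\epsilon)=\min_\alpha\ \sup_F\ (1-\partial_\alpha F)\,|F|^{-\epsilon}.\tag{1}$$

Here $\alpha$ ranges over the probability distributions on $S$, $F$ ranges over the finite nonempty subsets of $G$, and $\partial_\alpha F=\sum_s\alpha_s|Fs\setminus F|/|F|$ is the relative boundary of $F$ in the Cayley graph.

For fixed $G$, $S$ and $\epsilon$, we give a randomized polynomial-time algorithm with expected loss at most $12\Psi(\epsilon)$ on $\epsilon$-satisfiable instances. If $G$ is finite, or more generally amenable, we show under the Unique Games Conjecture (UGC) of Khot [16] that loss below $c\Psi(\epsilon)$ is NP-hard to achieve, for an absolute constant $c>0$. When $\Psi$ is of order 1, the value is more informative than the loss. Under the same hypotheses, and for $\epsilon\le1/4$, we show that the optimal value is polynomially related to $\Lambda(\epsilon)$. A proof of the UGC has been announced in [24]; we nevertheless keep it as an explicit hypothesis.

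Evaluating (1) gives the following orders for the optimal loss, for small $\epsilon$.

| Equations | Optimal loss under the UGC |
|---|---|
| MAX-$k$-DICUT, $2\le k\le\infty$ | $\sqrt{\epsilon\ln\min\{k,1/\epsilon\}}$ |
| $x_v-x_u=c$ over $\mathbb Z$, with $1\le c\le B$ | $\min\{1,\sqrt{\epsilon\ln(B/\epsilon)}\}$ |
| groups of polynomial growth of degree $d\ge1$ | $\sqrt{d\,\epsilon\ln(1/\epsilon)}$ |
| the lamplighter group $\mathbb Z_2\wr\mathbb Z^d$, $d$ fixed | $\epsilon^{1/(d+2)}$ |

We prove two further results. First, consider $\epsilon$-satisfiable unique games in which only $D$ distinct permutations occur, over alphabets of unbounded size. Under the UGC, the optimal guarantee on the value tends to exactly $1/D$ as $\epsilon\to0$. The hard instances come from finite quotients of free groups. Second, the free groups themselves are easy. They have no sets of small boundary, and yet a different algorithm achieves loss $O(\sqrt{\epsilon\ln(1/\epsilon)})$, which is optimal under the UGC.

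Earlier bounds for these problems depend on the size of the group. Andersson, Engebretsen and Håstad [2] gave a semidefinite relaxation for equations mod $k$. For unique games with $k$ labels, Charikar, Makarychev and Makarychev [5] obtained loss $O(\sqrt{\epsilon\log k})$ and value roughly $k^{-\epsilon/(2-\epsilon)}$. Khot, Kindler, Mossel and O'Donnell [17], together with [20], showed that these bounds are essentially optimal under the UGC for difference equations with arbitrary constants. O'Donnell, Wu and Zhou [23] extended the hardness to the integers and to large cyclic groups, using large constants. Raghavendra [25] showed that under the UGC a semidefinite relaxation is optimal for each fixed finite problem, without evaluating the guarantee. Other continuations of [13] include Makarychev and Newman [19], who give partial credit to nearly satisfied equations, Newman [21] on MAX-$k$-CUT, and Heilman [15] on the hardness of MAX-3-CUT. We know of no earlier work on the dependence on $S$ described by (1).

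The tools we start from are known. Thresholding Gaussian projections of orthogonal vectors comes from [5], and doing so in repeated rounds comes from [6, 18]. Our reduction follows [17], with a Følner set as its alphabet and without folding. The main new point in the algorithm concerns the cost of restricting the labels to a set $F$. If one restricts first and then applies [5], the boundary of $F$ counts as noise, and the loss is about $\sqrt{(\epsilon+\partial_\alpha F)\ln|F|}$. This suffices for cycles, but it gives nothing in groups of exponential growth. We use a relaxation whose value does not see the boundary at all, so that the boundary enters the loss only linearly.

Section 2 collects notation and Gaussian estimates. Section 3 gives the relaxation, Section 4 the algorithm and its analysis, and Section 5 the matching hardness results. Section 6 evaluates the bounds and proves the $1/D$ threshold, and Section 7 treats free groups. Section 8 deals with running time and precision.

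## 2 Preliminaries

Throughout, $c$ denotes a positive absolute constant that may change from line to line. For $s\in S$ we write $\partial_sF=|Fs\setminus F|/|F|$. We call $(G,S)$ *amenable* if for every $\eta>0$ some finite nonempty $\Omega\subseteq G$ has $\partial_s\Omega\le\eta$ for all $s\in S$. By Følner's criterion [11], this holds whenever $S$ generates an amenable group, and in particular whenever $G$ is finite or solvable.

Let $0<\epsilon<1$, and write $\Psi_\alpha$ and $\Lambda_\alpha$ for the inner infimum and supremum in (1). Both are Lipschitz in $\alpha$, so the outer extrema are attained. A singleton has boundary 1, so $0<\Psi_\alpha\le1$ and $\Lambda_\alpha<1$. The sets $\{1,s\}$ show that $\Lambda_\alpha>0$. Directly from (1),

$$\Psi(\epsilon/2)\ge\Psi(\epsilon)/\sqrt2,\qquad \Lambda(\epsilon/2)\le\Lambda(\epsilon)^{1/2}.\tag{2}$$

All distributions on $G$ have finite support. If $x$ has distribution $\nu$, then $\nu s$ denotes the distribution of $xs$. Total variation distance is $\|\mu-\nu\|=\frac12\sum_a|\mu(a)-\nu(a)|$.

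Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For standard normal $X,Y$ with correlation $\rho$, let
$$\Gamma_\rho(p,q)=\Pr[X\le\Phi^{-1}(p),\ Y\le\Phi^{-1}(q)].$$
The derivative of $\Gamma_\rho(p,q)$ in $\rho$ is the joint density at the two thresholds, so $\Gamma_\rho$ increases with $\rho$. For $0\le\rho\le1$ we have

$$\Gamma_\rho(p,q)\le\min\{p,q\},\qquad \Gamma_\rho(p,q)\le\frac{\Gamma_\rho(p,p)+\Gamma_\rho(q,q)}2,\qquad \Gamma_\rho(p,q)\le(pq)^{1/(1+\rho)}.\tag{3}$$

The second inequality holds because $X$ and $Y$ are independent and identically distributed given a common Gaussian component. The third is Gaussian hypercontractivity [22, Chapter 11]. The following estimates are standard in substance (compare [5, 17]).

**Lemma 1** *Let $0\le\epsilon\le1$ and $0<p\le1$.*

1. *We have $p-\Gamma_{1-\epsilon}(p,p)\le\frac p2\sqrt{\pi\epsilon\ln(1/p)}$.*
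2. *If $p\le2/3$, then $p-\Gamma_{1-\epsilon}(p,p)\ge cp\min\{1,\sqrt{\epsilon\ln(e/p)}\}$.*
3. *If $p\le1/2$ and $\epsilon\le1/2$, then $\Gamma_{1-\epsilon}(p,p)\ge\frac12p^{1+5\epsilon}$.*

**Proof:** We may assume $p<1$. Let $t=\Phi^{-1}(p)$ and $\theta=\arccos(1-\epsilon)$, so that $\sqrt\epsilon\le\theta\le\frac\pi2\sqrt\epsilon$. Integrating the derivative in $\rho=\cos x$ gives
$$p-\Gamma_{1-\epsilon}(p,p)=\frac{\varphi(t)}{\sqrt{2\pi}}\int_0^\theta\exp\Big(-\frac{t^2}2\tan^2\frac x2\Big)\,dx .$$
Put $m=\varphi(t)/p=E[-X\mid X\le t]$. By Jensen's inequality, $e^{m^2}\le E[e^{-mX}\mid X\le t]\le e^{m^2/2}/p$. Hence $m\le\sqrt{2\ln(1/p)}$, and part 1 follows on bounding the integrand by 1.

For part 2, let $T=1+|t|$. The integrand is at least $e^{-1/2}$ for $x\le\min\{\sqrt\epsilon,1/T\}$. The usual normal tail bounds give $\varphi(t)\ge cpT$ and $T\ge c\sqrt{\ln(e/p)}$ for $p\le2/3$, which proves the claim.

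For part 3, the Hermite expansion shows that $h(\rho)=\Gamma_\rho(p,p)/p$ is a power series with nonnegative coefficients of sum 1. Therefore $h(\rho^n)\ge h(\rho)^n$ for real $n\ge1$. Let $\epsilon_0=1/(\pi\ln(1/p))$, so that $h(1-\epsilon_0)\ge1/2$ by part 1. For $n=\max\{1,2\epsilon/\epsilon_0\}$ we have $(1-\epsilon_0)^n\le e^{-2\epsilon}\le1-\epsilon$. Thus $h(1-\epsilon)\ge2^{-n}\ge\frac12p^{5\epsilon}$, since $2\pi\ln2<5$. △

## 3 Formulating MAX-DICUT(G,S)

Let the $j$th equation be $x_v=x_us$, with weight $w_j$. Choose a finite *window* $F_u\subseteq G$ for each variable, and introduce a vector $z_{u,a}$ for every $a\in F_u$. Our relaxation is the semidefinite program

$$\begin{aligned}\text{Min}\quad&\textstyle\sum_jw_j\epsilon_j\\ \text{subject to:}\quad&(z_{u,a})_{a\in F_u}\text{ is orthonormal}&&\text{for all }u,\\ &\langle z_{u,a},z_{v,as}\rangle\ge1-\epsilon_j&&\text{for all }j=(u,v,s)\text{ and }a\in F_u\text{ with }as\in F_v,\\ &0\le\epsilon_j\le1&&\text{for all }j.\end{aligned}\tag{4}$$

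For $G=\mathbb Z_3$ and $F_u=G$, the Fourier coefficient $3^{-1/2}\sum_ae^{-2\pi ia/3}z_{u,a}$ plays the role of the complex unit vector of [13]. For larger groups, what matters is that the windows need not contain the values of any good assignment.

**Claim 2** *If the instance is $\epsilon$-satisfiable, then for every choice of windows the optimum of (4) is at most $\epsilon$.*

**Proof:** Let $x$ be an assignment of loss at most $\epsilon$, and let $z_{u,a}$ be the standard basis vector of $\ell^2(G)$ indexed by $ax_u^{-1}$. These vectors are orthonormal for fixed $u$. The inner product $\langle z_{u,a},z_{v,as}\rangle$ is 1 if $x_v=x_us$ and 0 otherwise. We may therefore take $\epsilon_j=0$ on satisfied equations and $\epsilon_j=1$ on the others. △

The windows will be the supports of a *fractional assignment*, by which we mean a distribution $\nu_u$ on $G$ for each variable. Its *width* is the largest size of a support, and its *defect* is $\sum_jw_j\|\nu_us-\nu_v\|$.

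## 4 The Algorithm and its Analysis

### 4.1 The algorithm

Given an instance and a fractional assignment, we solve (4) with $F_u$ equal to the support of $\nu_u$. We then proceed in rounds. In each round we draw a fresh standard Gaussian vector $g$ and form, for every $u$, the list
$$A_u=\{a\in F_u:\ \langle g,z_{u,a}\rangle\le\Phi^{-1}(\nu_u(a))\}.$$
If $x_u$ is still unassigned and $A_u$ has exactly one element, we set $x_u$ to that element. We stop when all variables are assigned.

### 4.2 The analysis

We first bound the loss for an arbitrary fractional assignment, and then choose one.

**Theorem 3** *Given an $\epsilon$-satisfiable instance over any group, and a fractional assignment of defect $\delta$ and width $N$, the algorithm has expected loss at most $6\delta+5\sqrt{\epsilon\ln N}$.*

**Theorem 4** *Fix $G$, $S$ and $0<\epsilon<1$. There are randomized polynomial-time algorithms that, on $\epsilon$-satisfiable instances of MAX-DICUT$(G,S)$, achieve*

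1. *expected loss at most $12\Psi(\epsilon)$;*
2. *expected value at least $c\Lambda(\epsilon)^{30}$, provided that $\epsilon\le1/4$.*

We have not tried to optimize the constants. The proof of Theorem 3 needs one lemma.

**Lemma 5** *In each round, $\Pr[|A_u|=1]\ge1/e$.*

**Proof:** By orthonormality, the labels $a$ enter $A_u$ independently, with probabilities $p_a=\nu_u(a)$ of sum 1. We may assume that every $p_a<1$. The weighted AM-GM inequality and the bound $(1-p)\ln(1-p)\ge-p$ give
$$\sum_ap_a\prod_{b\ne a}(1-p_b)\ \ge\ \prod_b(1-p_b)^{1-p_b}\ \ge\ e^{-1}.\qquad\triangle$$

**Proof of Theorem 3:** Fix an equation $j=(u,v,s)$, and consider the first round in which $A_u$ or $A_v$ is a singleton. If $A_us=A_v$ in that round, both variables are assigned in it and the equation is satisfied. The rounds are independent, so by Lemma 5 the equation is violated with probability at most $e\Pr[A_us\ne A_v]$, where the last probability refers to a single round.

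For $a\in G$, put $p=\nu_u(a)$ and $q=\nu_v(as)$. The probability that exactly one of the events $a\in A_u$ and $as\in A_v$ occurs is at most
$$|p-q|+2\big(p-\Gamma_{1-\epsilon_j}(p,p)\big).$$
This is clear if $p$ or $q$ is zero. Otherwise, moving the second threshold from $\Phi^{-1}(q)$ to $\Phi^{-1}(p)$ costs $|p-q|$, and the two projections have correlation at least $1-\epsilon_j$. We sum over $a$ and apply Lemma 1(1):
$$\Pr[A_us\ne A_v]\le2\|\nu_us-\nu_v\|+\sqrt{\pi\epsilon_j}\sum_a\nu_u(a)\sqrt{\ln(1/\nu_u(a))}.$$
The last sum is at most $\sqrt{\ln N}$ by Jensen's inequality. Averaging over the equations, and using Claim 2 and the concavity of the square root, we find that the expected loss is at most $2e\delta+e\sqrt{\pi\epsilon\ln N}$. △

**Proof of Theorem 4:** Since the simplex of distributions on $S$ is compact, there is a finite family $\mathcal F$ of sets with the following property. For every $\alpha$, it contains a set with $\partial_\alpha F+\sqrt{\epsilon\ln|F|}<2\Psi(\epsilon)$, and a set with $(1-\partial_\alpha F)|F|^{-\epsilon}>\Lambda(\epsilon)/2$.

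For part 1, let $\alpha_s$ be the total weight of the equations with constant $s$, and take a set $F\in\mathcal F$ of the first kind. Let every $\nu_u$ be uniform on $F$. This fractional assignment has defect $\partial_\alpha F$ and width $|F|$, so Theorem 3 applies.

For part 2, solve (4) with every window equal to the union of $\mathcal F$. Call equation $j$ good if $\epsilon_j\le2\epsilon$. The good equations have weight at least $1/2$. Let $\alpha$ be the distribution of their constants, and take a set $F\in\mathcal F$ of the second kind, of size $N\ge2$. Run a single round with every $\nu_u$ uniform on $F$. Then choose the $x_u$ independently and uniformly from the lists $A_u$, arbitrarily if a list is empty.

Put $\gamma=\frac12N^{-10\epsilon}$ and $K=\lceil4/\gamma\rceil\le5/\gamma$. Consider a good equation $(u,v,s)$ and a label $a\in F$ with $as\in F$; orthonormality forces $u\neq v$. By Lemma 1(3), $\Pr[a\in A_u,\ as\in A_v]\ge\gamma/N$. By independence within a list and Markov's inequality,
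$$\Pr[a\in A_u,\ |A_u|>K]\le\frac1{NK}\le\frac\gamma{4N},$$
and likewise for $as$ and $A_v$. Hence $\Pr[x_u=a,\ x_v=as]\ge\gamma/(2NK^2)\ge\gamma^3/(50N)$. There are $N(1-\partial_sF)$ such labels $a$. The expected value is therefore at least
$$\frac1{800}(1-\partial_\alpha F)N^{-30\epsilon}\ge\frac1{800}\big(\Lambda(\epsilon)/2\big)^{30}.\qquad\triangle$$

## 5 Optimality of the algorithm

A *bipartite unique game* consists of a distribution on the edges $(u,v)$ of a bipartite graph with sides $U$ and $V$, and a permutation $\pi_{uv}$ of $\{1,\dots,L\}$ for each edge. A labelling $\ell$ satisfies an edge if $\ell(v)=\pi_{uv}(\ell(u))$. The UGC states that for every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.

**Theorem 6** *Assume the UGC. Let $(G,S)$ be amenable and let $0<\epsilon<1$. It is NP-hard to distinguish $\epsilon$-satisfiable instances of MAX-DICUT$(G,S)$*

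1. *from instances in which every assignment has loss at least $c\Psi(\epsilon)$;*
2. *from instances in which every assignment has value at most $5\Lambda(\epsilon)^{1/10}$.*

The proof passes through the quantity
$$Q_\alpha(\epsilon)=\sup_\nu\ \sum_s\alpha_s\sum_{a\in G}\Gamma_{1-\epsilon}\big(\nu(a),\nu(as)\big).$$

**Lemma 7** *Under the hypotheses of Theorem 6, for every $\alpha$ and every $0<\eta<1$, it is NP-hard to distinguish $(\epsilon+\eta)$-satisfiable instances from instances of optimum value at most $Q_\alpha(\epsilon)+\eta$.*

We use two published facts. Let $\Omega$ be a finite set with at least two elements. Let $y$ be uniform in $\Omega^L$, and obtain $y'$ by resampling each coordinate independently with probability $\epsilon$. Let $f,h:\Omega^L\to[0,1]$.

- *Hypercontractivity* [22, Chapter 10]. There is an $r\in(1,2)$, depending only on $|\Omega|$ and $\epsilon$, such that $E[f(y)h(y')]\le(Ef\cdot Eh)^{1/r}$.
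- *Majority Is Stablest for two functions* [8, Theorem 3.1], building on [20]. For every $\xi>0$ there are $\tau>0$ and $d$, depending only on $|\Omega|$, $\epsilon$ and $\xi$, such that if $\mathrm{Inf}_i^{\le d}(f)<\tau$ for all $i$, then $E[f(y)h(y')]\le\Gamma_{1-\epsilon}(Ef,Eh)+\xi$.

Here $\mathrm{Inf}_i^{\le d}(f)$ is the squared norm of the part of the orthogonal expansion of $f$ that has degree at most $d$ and involves coordinate $i$. It is convex in $f$, it is at most $Ef^2$, and its sum over $i$ is at most $d\,Ef^2$.

**Proof of Lemma 7:** Choose $\Omega\subseteq G$ with $\partial_s\Omega\le\eta/2$ for all $s$. Let $\sigma_s$ be a permutation of $\Omega$ with $\sigma_s(a)=as$ whenever $as\in\Omega$, and let it act on $\Omega^L$ coordinatewise. Choose $\kappa>0$ with $\kappa^{2/r-1}\le\eta/4$. Put $\xi=\kappa\eta/8$, and let $\tau$ and $d$ be as above. Take a bipartite unique game with $\gamma=\min\{\eta/4,\ \eta\tau^2/(8d)\}$. For a string $y$ and an edge $(u,v)$, let $y^{uv}$ be the string whose coordinate $\pi_{uv}(i)$ is $y_i$.

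Our instance has a variable $f_v(y)\in G$ for each $v\in V$ and $y\in\Omega^L$. To sample an equation, choose $u\in U$ from the marginal of the edge distribution, two independent neighbours $v,v'$ of $u$, a constant $s$ from $\alpha$, and strings $y,y'$ as above. The equation is
$$f_{v'}\big((\sigma_sy')^{uv'}\big)=f_v(y^{uv})\,s,$$
and its weight is its probability.

Suppose that a labelling $\ell$ has value at least $1-\gamma$, and set $f_v(y)=y_{\ell(v)}$. Let $i=\ell(u)$. The equation holds provided that both edges are satisfied, coordinate $i$ is not resampled, and $y_is\in\Omega$. The loss is thus at most $2\gamma+\epsilon+\eta/2\le\epsilon+\eta$.

Now suppose that the game has value at most $\gamma$, and consider any assignment. Its values may lie anywhere in $G$. Define
$$h_{u,a}(y)=\Pr_v[f_v(y^{uv})=a],\qquad \nu_u(a)=Eh_{u,a}.$$
Given $u$ and $s$, the equation holds with probability
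$$\sum_aE\big[h_{u,a}(y)\,h_{u,as}(\sigma_sy')\big].\tag{5}$$

Call $u$ influential if $\mathrm{Inf}_i^{\le d}(h_{u,a})\ge\tau$ for some $a$ and $i$, and in that case label $u$ with such an $i$. Let $I_v(i)=\sum_a\mathrm{Inf}_i^{\le d}(\mathbf 1[f_v=a])$. Then $I_v(i)\le1$ and $\sum_iI_v(i)\le d$, however many values $f_v$ takes. Label $v$ with a random one of the at most $2d/\tau$ indices having $I_v\ge\tau/2$, if there is one. For an influential $u$ with label $i$, convexity gives $E_vI_v(\pi_{uv}(i))\ge\tau$. So $I_v(\pi_{uv}(i))\ge\tau/2$ with probability at least $\tau/2$, and a random edge at $u$ is satisfied with probability at least $\tau^2/(4d)$. It follows that $u$ is influential with probability at most $4d\gamma/\tau^2\le\eta/2$.

Suppose that $u$ is not influential. The two functions in the term of (5) indexed by $a$ have means $p=\nu_u(a)$ and $q=\nu_u(as)$. If $p,q<\kappa$, the term is at most $(pq)^{1/r}\le\kappa^{2/r-1}(p+q)/2$, so these terms add up to at most $\eta/4$. There are at most $2/\kappa$ other terms, and each is at most $\Gamma_{1-\epsilon}(p,q)+\xi$. The average of (5) over $s$ is therefore at most $Q_\alpha(\epsilon)+\eta/2$. Adding the contribution of the influential vertices proves the lemma. △

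It remains to pass from distributions to sets. We do this with level sets, as in the usual proof of Følner's criterion.

**Lemma 8** *We have $1-Q_\alpha(\epsilon)\ge c\Psi_\alpha(\epsilon)$.*

**Proof:** Fix $\nu$, and let $\lambda=1-\sum_s\alpha_s\sum_a\Gamma_{1-\epsilon}(\nu(a),\nu(as))$. The first two inequalities in (3) give
$$\lambda\ge\sum_s\alpha_s\|\nu s-\nu\|,\qquad \lambda\ge\sum_a\Big(\nu(a)-\Gamma_{1-\epsilon}(\nu(a),\nu(a))\Big).\tag{6}$$
If some $\nu(a)>2/3$, then $\nu(as)<1/3$ for every $s$, so $\lambda\ge1/3\ge\Psi_\alpha/3$.

Otherwise let $F_t=\{a:\nu(a)>t\}$. We have $\int_0^1|F_t|\,dt=1$ and $\int_0^1|F_ts\setminus F_t|\,dt=\|\nu s-\nu\|$. Since $|F_t|\le1/t$ and $\Psi_\alpha\le1$, every nonempty $F_t$ satisfies
$$\Psi_\alpha\le\partial_\alpha F_t+\min\{1,\sqrt{\epsilon\ln(1/t)}\}.$$
Multiply by $|F_t|$ and integrate. The average of $\ln(1/t)$ over $(0,p)$ is $\ln(e/p)$, so Jensen's inequality yields
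$$\Psi_\alpha\le\sum_s\alpha_s\|\nu s-\nu\|+\sum_a\nu(a)\min\{1,\sqrt{\epsilon\ln(e/\nu(a))}\}.$$
By (6) and Lemma 1(2), the right side is $O(\lambda)$. △

**Lemma 9** *For every $0<\kappa<1$,*
$$Q_\alpha(\epsilon)\le\kappa^{\epsilon/2}+2\kappa+\sup_{|F|\le\kappa^{-2}}(1-\partial_\alpha F).$$

**Proof:** Fix $\nu$ and $s$. Each pair $(p,q)=(\nu(a),\nu(as))$ falls into at least one of three cases.

If $p,q<\kappa$, then $\Gamma_{1-\epsilon}(p,q)\le\kappa^{\epsilon/2}(p+q)/2$ by (3). These pairs contribute at most $\kappa^{\epsilon/2}$.

If one of $p,q$ is at least $\kappa$ and the other is below $\kappa^2$, the pair contributes at most $\kappa^2$. There are at most $2/\kappa$ such pairs.

The pairs with $p,q\ge\kappa^2$ contribute at most
$$\sum\min\{p,q\}=\int_0^1|F_t|(1-\partial_sF_t)\,dt,$$
where now $F_t=\{a:\nu(a)>t,\ \nu(a)\ge\kappa^2\}$. These sets have at most $\kappa^{-2}$ elements, and $\int_0^1|F_t|\,dt\le1$. Averaging over $s$ completes the proof. △

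**Proof of Theorem 6:** Taking $\kappa=\Lambda_\alpha(\epsilon)^{2/(5\epsilon)}$ in Lemma 9 gives $Q_\alpha(\epsilon)\le4\Lambda_\alpha(\epsilon)^{1/5}$. Now apply Lemma 7 with $\epsilon/2$ in place of $\epsilon$ and with $\eta$ sufficiently small. For part 1, choose $\alpha$ attaining $\Psi(\epsilon/2)$ and use Lemma 8. For part 2, choose $\alpha$ attaining $\Lambda(\epsilon/2)$ and use the bound just obtained. In both cases (2) gives the stated form. △

## 6 Particular groups

As a check, let $|G|=k$ and $S=G\setminus\{1\}$. For uniform $\alpha$ we have $1-\partial_\alpha F=(|F|-1)/(k-1)$. It follows that $\Psi(\epsilon)$ has order $\min\{1,\sqrt{\epsilon\ln k}\}$ and that $\Lambda(\epsilon)=k^{-\epsilon}$, in agreement with [5, 17].

Let $\beta(n)$ be the number of elements of word length at most $n$ in $S\cup S^{-1}$. An infinite finitely generated virtually nilpotent group has $\beta(n)=\Theta(n^d)$ for an integer $d\ge1$, its growth degree [4]. A finitely generated group that is not virtually nilpotent has $\ln\beta(n)/\ln n\to\infty$ [9, 14].

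**Theorem 10** *Let $0<\epsilon\le1/2$. The implied constants in parts 1 to 3 are absolute, and those in parts 4 and 5 depend on $(G,S)$.*

1. *For MAX-$k$-DICUT with $2\le k\le\infty$, $\Psi(\epsilon)=\Theta(\sqrt{\epsilon\ln\min\{k,1/\epsilon\}})$.*
2. *For $G=\mathbb Z$ and $S=\{1,\dots,B\}$, $\Psi(\epsilon)=\Theta(\min\{1,\sqrt{\epsilon\ln(B/\epsilon)}\})$.*
3. *Let $S$ generate an infinite group $G$. If $G$ is virtually nilpotent with growth degree $d$, then $\Psi(\epsilon)=\Theta(\sqrt{d\,\epsilon\ln(1/\epsilon)})$ for all sufficiently small $\epsilon$. Otherwise $\Psi(\epsilon)/\sqrt{\epsilon\ln(1/\epsilon)}\to\infty$ as $\epsilon\to0$.*
4. *If $S$ generates a group of exponential growth, then $\Psi(\epsilon)=\Omega(\epsilon^{1/3})$.*
5. *For $G=\mathbb Z_2\wr\mathbb Z^d$, with $S$ consisting of the $d$ unit moves and the lamp switch, $\Psi(\epsilon)=\Theta(\epsilon^{1/(d+2)})$.*

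**Proof:** We use repeatedly that $\epsilon^{1/4}\ge\sqrt{\epsilon\ln(1/\epsilon)}$.

For the upper bound in part 1, take $F=G$ if $k\le\lceil1/\epsilon\rceil$, and an interval of length $\lceil1/\epsilon\rceil$ otherwise. For the lower bound, the set $F=G$ scores $\sqrt{\epsilon\ln k}$ in (1). Any other $F$ has boundary at least $1/|F|$. So either its boundary is at least $\epsilon^{1/4}$, or $\ln|F|\ge\frac14\ln(1/\epsilon)$.

For the upper bound in part 2, take a singleton or an interval of length $\lceil B/\epsilon\rceil$. For the lower bound, let $\alpha$ be uniform. The $i$th largest element of $F$ is moved out of $F$ by at least $B-i+1$ of the constants, so $\partial_\alpha F\ge\frac12\min\{1,B/|F|\}$. If $|F|\le B$, the score of $F$ is at least $1/2$. If $B<|F|\le B\epsilon^{-1/4}$, it is at least $\frac12\epsilon^{1/4}+\sqrt{\epsilon\ln B}$. For larger $F$ it is at least $\frac12\sqrt{\epsilon\ln(B/\epsilon)}$.

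For parts 3 and 4 we recall the argument of Coulhon and Saloff-Coste [7]. If $|F|\le\beta(n)/2$, then by averaging some $g$ of length at most $n$ has $|Fg\setminus F|\ge|F|/2$. The quantity $|Fg\setminus F|$ is subadditive in $g$ and invariant under inversion, so $\partial_sF\ge1/(2n)$ for some $s\in S$. Taking $\alpha$ uniform, we get for every $n\ge1$
$$\Psi(\epsilon)\ge\min\Big\{\frac1{2n|S|},\ \sqrt{\epsilon\ln(\beta(n)/2)}\Big\}.$$
The choice $n=\lceil\epsilon^{-1/4}\rceil$ gives both lower bounds in part 3, and $n=\lceil\epsilon^{-1/3}\rceil$ gives part 4. For the upper bound in part 3, note that if $\beta(n)=O(n^d)$ and $\epsilon$ is small, then $\beta(n+1)\le(1+\epsilon)\beta(n)$ for some $n\le\epsilon^{-2}$. The ball of this radius has $\partial_sF\le\epsilon$ for all $s$, and $\ln|F|\le(2d+o(1))\ln(1/\epsilon)$.

For part 5, let $F$ consist of the states in which the lamplighter and all lit lamps lie in a fixed box of side $m=\lceil\epsilon^{-1/(d+2)}\rceil$. Then $\partial_sF\le1/m$ and $|F|=m^d2^{m^d}$, which gives the upper bound. Conversely, by Erschler [10] there is a $c_d>0$ such that $\max_s\partial_sF=\delta\le c_d$ implies $\ln|F|\ge c_d\delta^{-d}$. For uniform $\alpha$, such a set scores at least $\delta/(d+1)+\sqrt{c_d\epsilon\delta^{-d}}=\Omega(\epsilon^{1/(d+2)})$. Every other set scores at least $c_d/(d+1)$. △

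Part 1 says that a single constant is easy however large the group is. We now show that, with $D$ constants and no information about the group, one cannot do better than to keep only the most frequent of them.

**Theorem 11** *Let $D\ge1$.*

1. *Consider constraints $x_v=\pi(x_u)$ over an arbitrary finite alphabet, in which at most $D$ distinct permutations $\pi$ occur. On $\epsilon$-satisfiable instances with $\epsilon\le1/(2D)$, a randomized polynomial-time algorithm achieves expected value $\frac1D\big(1-O(\sqrt{D\epsilon\ln(1/\epsilon)})\big)$.*
2. *Assume the UGC. For all $\epsilon,\eta\in(0,1)$ there are a finite group $G$ and a set $S$ of size $D$ for which it is NP-hard to distinguish $\epsilon$-satisfiable instances of MAX-DICUT$(G,S)$ from instances of optimum value at most $1/D+\eta$.*

**Proof:** For part 1, keep only the permutation $\pi$ of largest total weight. After normalization this instance is $D\epsilon$-satisfiable. Let $m=\lceil1/\epsilon\rceil$, and call a cycle of $\pi$ long if its length is at least $m$. Let $\pi'$ have one cycle for each length below $m$ that occurs in $\pi$, and one $m$-cycle if $\pi$ has a long cycle. Then $\pi'$ acts on at most $m^2$ labels.

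Map each short cycle of $\pi$ isomorphically to its copy. Number each long cycle from a random starting point, and reduce the numbers mod $m$. This breaks any given satisfied constraint with probability at most $1/m$, so the instance with $\pi'$ in place of $\pi$ is $2D\epsilon$-satisfiable. The algorithm of [5] finds an assignment for it with expected loss $O(\sqrt{D\epsilon\ln m})$. To return to $\pi$, send the short cycles back isomorphically, cut the $m$-cycle at a random place, and lay it along a long cycle. This costs at most a further $1/m$.

For part 2, choose $\kappa$ with $\kappa^{\epsilon/4}+2\kappa\le\eta/2$. Free groups are residually finite, so there is a finite group $G$ with $D$ generators $S$ in which no nontrivial reduced word of length at most $\kappa^{-2}+2$ equals 1. Any $F$ with $|F|\le\kappa^{-2}$ spans a forest in the Cayley graph. It therefore contains fewer than $|F|$ edges $(a,as)$, and so $1-\partial_\alpha F<1/D$ for uniform $\alpha$. Lemma 9 gives $Q_\alpha(\epsilon/2)\le1/D+\eta/2$, and Lemma 7, applied with a sufficiently small error, finishes the proof. △

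## 7 Free groups

For a free group of rank at least 2, $\Psi(\epsilon)$ does not tend to zero. The following theorem therefore shows that amenability cannot be dropped from Theorem 6.

**Theorem 12** *Let $G$ be free with finite basis $S$, and fix $0<\epsilon\le1/2$. There is a randomized polynomial-time algorithm with expected loss $O(\sqrt{\epsilon\ln(1/\epsilon)})$ on $\epsilon$-satisfiable instances of MAX-DICUT$(G,S)$. Under the UGC, it is NP-hard to achieve loss below $c\sqrt{\epsilon\ln(1/\epsilon)}$. The constants do not depend on the rank.*

This time the fractional assignment must depend on the instance. Linear programming supplies one of small defect but of width exponential in $1/\epsilon$, and we then narrow it. Both ingredients of the narrowing are familiar elsewhere. Averaging along geodesics is the usual proof that trees have property A, and extracting a point or a line from a measure on a tree is a device from ergodic theory (see Adams [1]). What we need in addition is a quantitative stability estimate.

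Let $T$ be the tree on $G$ with edges $\{g,sg\}$ for $s\in S$. Right multiplications are automorphisms of $T$. Let $[g]_t$ be the vertex at distance $\min\{t,|g|\}$ from 1 on the path from 1 to $g$. For a distribution $\mu$, let $K_R\mu$ be the distribution of $[g]_t$, where $g$ is drawn from $\mu$ and $t$ is uniform in $\{1,\dots,R\}$. The paths from 1 and from $s$ to $gs$ differ by one initial edge. Hence $[g]_ts=[gs]_{t\pm1}$ for all $t\ge1$, with a sign that does not depend on $t$, and so
$$\|(K_R\mu)s-K_R(\mu s)\|\le1/R.\tag{7}$$

Now fix $\mu$ and $\theta\in(1/3,1/2)$. Call an edge of $T$ *neutral* if both of its sides have mass greater than $\theta$. Direct every other edge toward its heavier side.

Any edge between two neutral edges is neutral. No three neutral edges meet at a vertex, because $3\theta>1$. So if there are neutral edges, they form a finite path, and all other edges point toward it. In this case let $Z_\theta\mu$ be uniform on the two ends of the path.

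Suppose instead that there is no neutral edge. Each vertex has at most one outgoing edge, since two would give disjoint sets of mass greater than $1/2$. As $\mu$ has finite support, following the arrows leads to a sink, and then all edges point toward that sink. In this case let $Z_\theta\mu$ be the point mass at the sink.

In both cases $Z_\theta(\mu s)=(Z_\theta\mu)s$.

**Lemma 13** *If $\theta$ is uniform in $(1/3,1/2)$, then $\Pr[K_RZ_\theta\mu\ne K_RZ_\theta\mu']\le48R\,\|\mu-\mu'\|$.*

**Proof:** The *state* of an edge records whether it is neutral and, if not, its direction. We first show that $K_RZ_\theta\mu$ is determined by the states of the edges in the ball $B$ of radius $R$ about 1.

Let $\bar\mu$ be the image of $\mu$ under $g\mapsto[g]_R$, the map that contracts all edges outside $B$. Edges of $B$ have the same states for $\mu$ and $\bar\mu$. For $\bar\mu$, all other edges point toward $B$, so the states in $B$ determine $Z_\theta\bar\mu$. If the neutral path of $\mu$ has an edge in $B$, the contraction maps it onto the neutral path of $\bar\mu$, ends to ends. Otherwise the neutral path or sink of $\mu$ is mapped to a single vertex toward which every edge points, and this is the sink of $\bar\mu$. In either case $Z_\theta\bar\mu$ is the image of $Z_\theta\mu$. Since $[[g]_R]_t=[g]_t$ for $t\le R$, we get $K_RZ_\theta\mu=K_RZ_\theta\bar\mu$, as required.

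For an edge of $B$, let $W$ and $W'$ be the masses, under $\mu$ and $\mu'$, of its side not containing 1. Its two states can differ only if $\max\{W,W'\}>1/3$. This holds for at most four edges at each of the $R$ levels. For such an edge, the states differ only if $\theta$ or $1-\theta$ lies between $W$ and $W'$, which has probability at most $12|W-W'|\le12\|\mu-\mu'\|$. △

**Proof of Theorem 12:** Let $M=\lceil1/\epsilon\rceil$. By linear programming, find a fractional assignment $(\mu_u)$ of least defect among those supported on the ball of radius $M$. Applying $K_M$ to an assignment of loss at most $\epsilon$ shows, by (7), that this defect is at most $2\epsilon$.

Let $R=\lceil\epsilon^{-1/2}\rceil$, choose a single random $\theta$, and put $\nu_u=K_RZ_\theta\mu_u$. This fractional assignment has width at most $2R$. By (7), $\nu_us$ is within $1/R$ of $K_RZ_\theta(\mu_us)$. Lemma 13 then gives
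$$E\|\nu_us-\nu_v\|\le1/R+48R\,\|\mu_us-\mu_v\|.$$
The expected defect is thus at most $1/R+96R\epsilon=O(\sqrt\epsilon)$. Theorem 3 now yields expected loss $O(\sqrt\epsilon)+5\sqrt{\epsilon\ln(2R)}$.

For the lower bound, use only one generator $s$. The pair $(G,\{s\})$ is amenable, and every finite nonempty $F$ has $\partial_sF\ge1/|F|$. The proof of Theorem 10(1) gives $\Psi(\epsilon)\ge\frac12\sqrt{\epsilon\ln(1/\epsilon)}$ for this pair, and Theorem 6 applies. △

## 8 Complexity issues

The algorithms use only the finite part of the multiplication table that involves the windows and $S$. In Theorem 4 the family $\mathcal F$ depends only on $G$, $S$ and $\epsilon$, and is built into the algorithm. We do not claim that it can be found efficiently when $G$ is part of the input. For MAX-$k$-DICUT the window is an explicit set of at most $\lceil1/\epsilon\rceil$ labels, so the running time is polynomial in the input length and $1/\epsilon$, uniformly in $k$. In Theorem 12 the running time is exponential in $1/\epsilon$.

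As in [13], the computations are carried out approximately. We solve (4) to high accuracy, orthonormalize the vectors of each variable, and increase the $\epsilon_j$ slightly to compensate. We sample the Gaussians and compute the thresholds to finite precision. By Lemma 5, with $n$ variables we may stop after $O(\log(n/\xi))$ rounds. Together these changes cost an additive $\xi$, in time polynomial in the input length, the width and $1/\xi$. For fixed $G$, $S$ and $\epsilon$, the slack in the constants of Theorems 4 and 12 absorbs this error. In the reduction, replacing $\alpha$ and $\epsilon$ by nearby rationals changes the value of every assignment by an arbitrarily small amount.

## 9 Extensions

Theorems 4 and 6 leave a constant factor open in the loss and a polynomial gap in the value. They also do not determine the ordinary approximation ratio of MAX-$k$-DICUT as $k\to\infty$.

For non-amenable groups we know no general formula. The algorithm of Theorem 3 applies to every group, so the difficulty lies in finding narrow fractional assignments. For free groups, the lower bound from a cyclic subgroup turned out to be the truth. It would be interesting to know whether amenable subgroups determine the optimal loss in the same way for all hyperbolic groups, or for $SL_3(\mathbb Z)$.
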